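\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newtheorem*{policy*}{Quota NEM}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\pl}{\underline{\pi}}
\newcommand{\ph}{\overline{\pi}}
\DeclareMathOperator{\clip}{clip}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Achieving Bounded Lifetime Welfare Loss for Energy Communities with Fixed Unknown Utilities via Quota NEM Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic net energy metering (NEM) maximizes the welfare of an energy community whose operator knows the members' demand curves. We propose Quota NEM, a mechanism that needs only consumption limits and meter readings. We assume that members have time-invariant, strictly concave utilities, maximize their surplus period by period, and are metered exactly. Let $A$ be the width of the range of NEM rates times one period's flexible consumption. For any budget $0<B\le 3A$, the operator's total deficit over an infinite horizon is at most $B$ and the total welfare loss is at most $6A^2/B+B$, for every sequence of renewables and rates. Individual rationality holds in every period. If rates are constant and consumption at the two NEM rates is known, then with any prescribed confidence all cost-causation axioms except profit-neutrality hold in all periods, and profit-neutrality is violated by at most $B$ in total. We further show that the trade-off between loss and deficit is worst-case optimal, up to a constant factor, among individually rational policies that post a tariff on each member's own net consumption.
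\end{abstract}

\section{Introduction}

\IEEEPARstart{E}{nergy} communities let neighbors share renewable generation behind one utility meter. Under net energy metering (NEM), imports through that meter cost more than exports earn, so the community gains by moving energy to the members who value it most. Alahmed and Tong \cite{AT22} showed that a single price, set from the community's total generation, captures this gain in full. Their mechanism, Dynamic NEM, is also individually rational and conforms with the cost-causation principle.

The Dynamic NEM price is computed from the members' inverse marginal utilities, which the operator is assumed to have learned. Learning them has a cost. A wrong price leaves the community out of balance, and the operator must settle the imbalance at the utility's rates. Since generation keeps changing, the operator has to learn whole demand curves, and it has to do so without making any member prefer to leave.

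This work determines the cost of dropping that assumption. We show that the cost is finite over an infinite horizon, and we find the order-optimal trade-off between lost welfare and operator deficit.

\subsection{Related Work}
Cost-causation pricing for communities originates with Chakraborty et al. \cite{Chak19}, who allocate the bill ex post. Dynamic NEM \cite{AT22} adds welfare optimality. Later work adds group rationality and storage \cite{AT24}, operating envelopes \cite{OE}, and network constraints \cite{Net}. These mechanisms compute prices from demand curves that are known or reported.

Jeon, Tong and Zhao \cite{JTZ} need less information on price-elastic loads, namely consumption at the two NEM rates. Their rule is individually rational and revenue adequate. It also covers electric vehicles and time-varying utilities, which we do not. In the net-zero zone it posts the utility's tariff and gives up optimality.

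A second line of work learns prices online over $T$ periods. For market clearing with fixed unknown costs and varying demand, Jalota, Sun and Azizan \cite{JSA} obtain $O(\sqrt T)$ regret under strong convexity. Without it, they show that linear prices cannot make all their regret measures sublinear. For $n$ unit buyers and $n$ unit sellers, Feng et al. \cite{Feng} obtain $O(n\log\log T+n^2)$ regret with segmented, budget-balanced prices, and they prove an $\Omega(n\log\log T)$ lower bound for that class. Horizon-free regret is known for one buyer and one seller whose values are linear in a context \cite{Feng,Cosson}. Lunghi et al. \cite{Lunghi} trade regret against budget violation in adversarial bilateral trade, with bounds that grow with $T$. These papers post prices, whereas we post nonlinear tariffs for a divisible good, so their lower bounds do not apply here.

Our design borrows the three price zones from \cite{AT22}, the pairing of a quantity entitlement with outside prices from Roberts and Spence \cite{RS}, and cautious search from Kleinberg and Leighton \cite{KL}. Charging losses to a shrinking measure of uncertainty is a standard method, used in \cite{Feng} among others. To our knowledge, the quota rule, the horizon-free guarantee for nonparametric utilities and any number of members, and the matching lower bound are new.

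\subsection{Summary of Results}
Quota NEM offers a common price up to a member-specific quota. Past the quota, a short ramp takes the marginal price to the utility's rate. For time-invariant strictly concave utilities, myopic members and exact meters, we prove the following, with $A$ defined in \eqref{eq:A} and $0<B\le3A$.
\begin{itemize}
\item Over an infinite horizon, the deficit is at most $B$ and the welfare loss is at most $6A^2/B+B$ (Theorem~\ref{thm:main}). Additivity, differentiability and curvature bounds are not needed.
\item Individual rationality holds in every period, and group rationality holds up to a lifetime error of $6A^2/B$ (Theorem~\ref{thm:IR}).
\item If rates are constant and consumption at the two rates is known, five of the six axioms of \cite{AT22} hold in all periods with any prescribed confidence. The sixth, profit-neutrality, holds up to a lifetime error of $B$ (Theorem~\ref{thm:CC}).
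\item Every individually rational posted-tariff policy with deficit at most $B$ has worst-case loss at least $(A+A^2/B)/216$. With no deficit, its loss can grow linearly in time (Theorem~\ref{thm:LB}).
\end{itemize}
Thus the exact optimality and exact profit-neutrality of \cite{AT22} are out of reach for posted tariffs once utilities are unknown, and Quota NEM comes as close as possible up to a constant factor.

\section{Problem Formulation}
We repeat the model of \cite{AT22} over periods $t=1,2,\ldots$, with members $i\in\cH=\{1,\ldots,H\}$. Fixed charges are passed through equally and omitted. The subscript $\cH$ denotes a sum over members, $[v]^+:=\max\{v,0\}$, and $\clip(v;l,r)$ is the point of $[l,r]$ nearest to $v$.

\subsection{Community Resources}
Member $i$ chooses a bundle $\bm d$ in a compact box $\mathcal D_i\subset\mathbb R_+^K$. Its utility $U_i$ is continuous, strictly concave, and the same in all periods. The utility of total consumption $x$,
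\[
u_i(x):=\max\{U_i(\bm d):\bm d\in\mathcal D_i,\ \bm 1^\top\bm d=x\},
\]
is continuous and strictly concave on a compact interval. Let
\[
V_i(q):=\max_x\,\{u_i(x)-qx\},
\]
and let the {\em demand} $D_i(q)$ be the unique maximizer. It is nonincreasing in $q$. In period $t$, the member generates $g_{it}\ge0$, consumes $x_{it}$, and has net consumption $z_{it}:=x_{it}-g_{it}$.

\subsection{Community Payments}
The utility bills a net consumption $z$ at
\[
N_t(z):=\max\{\pi_t^+z,\pi_t^-z\},\qquad 0<\pl\le\pi_t^-\le\pi_t^+\le\ph,
\]
where $\pl<\ph$ are known, and we set $\Delta:=\ph-\pl$. Rates and generation are otherwise arbitrary and may depend on the past. If member $i$ pays $P_{it}(z_{it})$, the operator's profit is
\[
\Psi_t:=\sum_{i}P_{it}(z_{it})-N_t(z_{\cH t}).
\]
Its {\em lifetime deficit} is $\sum_t[-\Psi_t]^+$, so profits do not offset the deficits of other periods.

\subsection{Community Pricing Mechanism}
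About member $i$, the operator initially knows only two numbers $a_i\le D_i(\ph)$ and $b_i\ge D_i(\pl)$. The limits on total consumption always qualify. Our bounds are stated in terms of
\begin{equation}\label{eq:A}
A:=\Delta\sum_{i}(b_i-a_i),
\end{equation}
the value of one period's flexible consumption at the price spread. We assume $A>0$.

A {\em posted-tariff policy} sees the current rates and generation, and all earlier readings. It then posts a continuous tariff $P_{it}:\mathbb R\to\mathbb R$ for each member. The member maximizes its current surplus $u_i(x)-P_{it}(x-g_{it})$, taking the smallest maximizer in case of ties, and the operator reads $z_{it}$ exactly. A randomized policy is a lottery over such policies. The six cost-causation axioms by which we judge a policy are listed in Appendix~A.

\begin{definition}[Calibrated community]
A community is {\em calibrated} if $\pi_t^+=\ph$ and $\pi_t^-=\pl$ for all $t$, and $a_i=D_i(\ph)$ and $b_i=D_i(\pl)$ for all $i$.
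\end{definition}
In this case $a_i$ and $b_i$ are what the member consumes as a standalone customer when importing and exporting, respectively. Among our guarantees, only Theorem~\ref{thm:CC} needs calibration.

\subsection{Community Surplus and Welfare Loss}
The member's surplus is $S_{it}:=u_i(x_{it})-P_{it}(z_{it})$. Realized welfare, which includes the operator's profit, is
\[
W_t:=\sum_i u_i(x_{it})-N_t(z_{\cH t})=\sum_iS_{it}+\Psi_t.
\]
A coalition $\cC\subseteq\cH$ with full information could attain
\[
W_t^*(\cC):=\max_{(x_i)}\ \sum_{i\in\cC}u_i(x_i)-N_t\Big(\sum_{i\in\cC}(x_i-g_{it})\Big).
\]
Here $W_t^*(\{i\})$ is the standalone surplus, and $W_t^*:=W_t^*(\cH)$ is the optimum that Dynamic NEM attains with known utilities. The {\em lifetime welfare loss} is $\sum_t(W_t^*-W_t)$.

\section{Quota NEM for Decentralized Welfare Optimization}
The operator clears the community against planned consumption curves in place of the unknown demand curves. It refines the plans after each reading.

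\subsection{Community Pricing with Unknown Utilities}
For each member, the operator keeps a finite list of prices, called {\em breakpoints}, each labeled with a quantity. At the start, $\pl$ has label $b_i$ and $\ph$ has label $a_i$. Consecutive breakpoints $\alpha<\beta$, with labels $b$ and $a$ respectively, form a {\em cell} $[\alpha,\beta]\times[a,b]$ of width $w:=\beta-\alpha$ and height $h:=b-a$.

Fix a budget $B\in(0,3A]$ and a confidence parameter $\delta\in(0,1)$, and set
\begin{equation}\label{eq:param}
\lambda:=\frac{B}{3A},\qquad s_t:=\frac{B}{6H\Delta\,t(t+1)}.
\end{equation}
We drop the index $t$ when the period is clear.

\begin{policy*}
Each period has four steps.

1) {\em Plan.} On each cell of member $i$, let $\kappa:=\lambda h/\sqrt{w\Delta}$ and, for $p\in[\alpha,\beta]$,
\begin{equation}\label{eq:Y}
Y_i(p):=\clip\big(g_i;\ a+\kappa(\beta-p),\ b-\kappa(p-\alpha)\big).
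\end{equation}
Where two cells meet, $Y_i(p)$ is the closed interval between their two values.

2) {\em Clear.} Let $y^+:=\min Y_\cH(\pi^+)$ and $y^-:=\max Y_\cH(\pi^-)$. Choose a price $p\in[\pi^-,\pi^+]$ and targets $y_i\in Y_i(p)$ with
\begin{equation}\label{eq:clear}
\begin{cases}
p=\pi^+, & g_\cH<y^+,\\
y_\cH=g_\cH, & g_\cH\in[y^+,y^-],\\
p=\pi^-, & g_\cH>y^-.
\end{cases}
\end{equation}
The signed {\em quota} of member $i$ is $\zeta_i:=y_i-g_i$.

3) {\em Post.} Let $c$ be the least positive distance between two of the numbers $0,\zeta_1,\ldots,\zeta_H$, with $c=\infty$ if they are all equal. Set
\begin{equation}\label{eq:eps}
\rho:=\min\Big\{\frac c2,\ \frac{\delta s_t}{4H^2t(t+1)}\Big\},\qquad \varepsilon:=\rho\,\pl/\ph .
\end{equation}
Draw $\sigma$ uniformly from $[0,s_t]$, independently of everything so far. The {\em band} of member $i$ is
\[
J_i:=[\min\{0,\zeta_i\}-\sigma,\ \max\{0,\zeta_i\}+\sigma].
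\]
With $\Pi_i$ the projection onto $J_i$, post $P_i(z):=\int_0^z m_i(v)\,dv$, where
\begin{equation}\label{eq:m}
m_i(v):=\clip\Big(p+\frac{\Delta}{\varepsilon}(v-\Pi_iv);\ \pi^-,\pi^+\Big).
\end{equation}

4) {\em Record.} After reading $z_i$, make $q_i:=m_i(z_i)$ a breakpoint of member $i$ with label $x_i=z_i+g_i$, replacing any earlier label at that price.
\end{policy*}

\subsubsection{Structural Properties of Quota NEM}
Rule \eqref{eq:clear} keeps the net-consuming, net-zero and net-producing zones of Dynamic NEM, and it requires only a search along a monotone piecewise-linear curve. Each tariff is convex. It charges $p$ on the band, and its marginal price reaches the utility's rate within distance $\varepsilon$ of the band. The random shift and the particular choice \eqref{eq:eps} matter only for Theorem~\ref{thm:CC}. The other guarantees hold for any $\sigma\in[0,s_t]$ and $\varepsilon\in(0,s_t]$.

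\subsubsection{Intuitions of Quota NEM}
Because the tariff has no kink, every reading reveals a point $(q_i,x_i)$ of the demand curve, even when the quota binds. A quota that is too small costs welfare, and a quota left unused costs the operator money. Rule \eqref{eq:Y} ventures beyond the quantity known to be acceptable by at most a fraction $\lambda\sqrt{w/\Delta}$ of the cell's height. With this step, both costs are bounded by multiples of the decrease of one quantity, the sum of $h\sqrt{w\Delta}$ over cells. The multiples are $2/\lambda$ and $2\lambda$, which gives the trade-off.

\subsection{Individual Optimization under Quota NEM}
Our main result compares the members' own decisions with the full-information optimum of every period.

\begin{theorem}[Decentralized welfare with unknown utilities]\label{thm:main}
In the model of Section~II, let $0<B\le3A$. For every sequence of rates and generation, and every outcome of the random draws, Quota NEM satisfies
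\[
\sum_{t=1}^\infty[-\Psi_t]^+\le B,\qquad
\sum_{t=1}^\infty(W_t^*-W_t)\le\frac{6A^2}{B}+B.
\]
\end{theorem}

Prior information improves the bounds. If the lists start with the true demands at $n+1$ equally spaced prices from $\pl$ to $\ph$, the same proof applies with $A/\sqrt n$ in place of $A$. Taking $B=A/\sqrt n$ and letting $n\to\infty$ gives the zero loss and zero deficit of \cite{AT22} in the limit.

No member is ever worse off than under the utility's tariff while the operator learns.

\begin{theorem}[Individual and group rationality]\label{thm:IR}
Under the assumptions of Theorem~\ref{thm:main}, $S_{it}\ge W_t^*(\{i\})$ for all $i$ and $t$, and
\[
\sum_{t=1}^\infty\max_{\cC\subseteq\cH}\Big(W_t^*(\cC)-\sum_{i\in\cC}S_{it}\Big)\le\frac{6A^2}{B}.
\]
The lifetime profit $\sum_t[\Psi_t]^+$ and the lifetime departure from single-price billing, $\sum_{t,i}|P_{it}(z_{it})-p_tz_{it}|$, obey the same bound.
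\end{theorem}

In a calibrated community, no member goes past the end of its ramp, and more can be said.

\begin{theorem}[Cost-causation conformity]\label{thm:CC}
Suppose in addition that the community is calibrated. Then Axioms 1, 5 and 6 hold in every period, and $\sum_t|\Psi_t|\le B$. With probability at least $1-\delta$, Axioms 3 and 4 hold in all periods simultaneously.
\end{theorem}

Theorem~\ref{thm:main} extends to central storage. Let each period be a day of $n$ slots, and let a member's daily utility be a sum of slot utilities as in Section~II. The day's rates and generation are revealed at its start. The operator owns a battery and chooses its net charging schedule $\bm e$ from a known compact convex set $\mathcal E\ni\bm 0$, so the utility meter reads $z_{\cH\tau}+e_\tau$ in slot $\tau$. Count each member--slot pair as a member in \eqref{eq:A} and \eqref{eq:param}.

\begin{corollary}[Central storage]\label{cor:storage}
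In this setting, Quota NEM with a joint daily clearing step satisfies both bounds of Theorem~\ref{thm:main}, where $W_t^*$ is the joint daily optimum over consumption and $\bm e$. Each member always obtains at least its standalone surplus without storage.
\end{corollary}

\subsection{Optimality of the Trade-off}
The next bound covers personalized and nonconvex tariffs, with or without lump-sum terms. Given $\pl$, $\ph$ and $A$, let $\mathcal F$ be the family of two-member communities with constant rates, one device per member with range $[0,A/(2\Delta)]$, and continuous, strictly decreasing marginal utilities with values in $(\pl,\ph)$. With $a_i=0$ and $b_i=A/(2\Delta)$, these communities are calibrated, and they satisfy the assumptions of \cite{AT22}.

\begin{theorem}[Lower bound]\label{thm:LB}
Consider a possibly randomized posted-tariff policy. Suppose that, for every outcome of its lottery, every community in $\mathcal F$ and every generation sequence, it is individually rational and has $\Psi_t\ge-B$ in each period. If $B>0$, then for some community in $\mathcal F$ and some fixed generation sequence,
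\[
\mathbb E\sum_{t=1}^\infty(W_t^*-W_t)\ge\frac1{216}\Big(A+\frac{A^2}{B}\Big).
\]
If $B=0$, then on some such instance the policy loses at least $A/6$ in every period.
\end{theorem}

Running Quota NEM with budget $\min\{B,3A\}$ loses at most $6(A+A^2/B)$. Hence the minimax lifetime loss under individual rationality and a deficit budget $B$ is $\Theta(A+A^2/B)$ for all $B>0$. The case $B=0$ shows that persistent worst-case loss in the net-zero zone, as under the rule of \cite{JTZ}, is shared by all individually rational, revenue-adequate posted-tariff policies with the same initial information.

\section{Numerical Example}
We trace the mechanism on a small example, treating $\sigma$ and $\varepsilon$ as negligible. The rates are \$0.40 and \$0.10 per kWh. Two members can each consume between 0 and 10 kWh, so $A=\$6$. Their marginal utilities are $0.4-0.01x$ and $0.2-0.01x$, and they generate 0 and 10 kWh in every period. We take $\lambda=1/2$.

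The optimum moves all 10 kWh to member 1. By symmetry, Quota NEM posts $p=0.25$ in every period, and both members fill their quotas. Table~\ref{tab:ex} lists the first periods. Billing both members under the utility's tariff loses \$2 in every period. Theorem~\ref{thm:main} limits the loss of Quota NEM to \$33 over all time, for any utilities and generation with these rates and limits.

\begin{table}[htbp]
\centering
\caption{First four periods of the example.}\label{tab:ex}
\begin{tabular}{lcccc}
\toprule
Period & 1 & 2 & 3 & 4\\
\midrule
Quota $\zeta_1=-\zeta_2$ (kWh) & 2.50 & 4.13 & 5.28 & 6.12\\
Revealed $q_1$ (\$/kWh) & 0.375 & 0.359 & 0.347 & 0.339\\
Welfare loss (\$) & 1.31 & 0.93 & 0.70 & 0.54\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The operator of an energy community can do without its members' demand curves. Quota NEM keeps individual rationality in every period, at a finite lifetime welfare loss and an arbitrarily small lifetime deficit, and the trade-off between the two is order-optimal among posted-tariff policies. The guarantees rely on time-invariant utilities, on members who do not manipulate future quotas, and on exact responses and readings along ramps that shrink over time. Measurement noise, drifting preferences and forward-looking members are not covered.

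\section*{Appendix A: Cost-causation axioms}
The axioms are those of \cite{AT22}, which build on \cite{Chak19}. They apply to the realized readings and bills of one period, net of fixed charges.

\begin{axiom}[Individual rationality]
$S_i\ge W^*(\{i\})$ for all $i$.
\end{axiom}
\begin{axiom}[Profit-neutrality]
$\Psi=0$.
\end{axiom}
\begin{axiom}[Equity]
If $z_i=z_j$, then $P_i(z_i)=P_j(z_j)$.
\end{axiom}
\begin{axiom}[Monotonicity]
If $z_iz_j\ge0$ and $|z_i|\ge|z_j|$, then $|P_i(z_i)|\ge|P_j(z_j)|$.
\end{axiom}
\begin{axiom}[Cost causation]
If $z_i>0$, then $P_i(z_i)>0$.
\end{axiom}
\begin{axiom}[Cost mitigation]
If $z_i<0$, then $P_i(z_i)<0$.
\end{axiom}

\section*{Appendix B: Proofs}
\setcounter{subsection}{0}
\subsection{Proof of Theorem \ref{thm:main}}
In a given period, define the {\em shortfall} and the {\em unused quota} of member $i$ by
\begin{align*}
\gamma_i&:=V_i(p)+pg_i-S_i,\\
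\mu_i&:=\big|y_i-\clip(x_i;\min\{g_i,y_i\},\max\{g_i,y_i\})\big|.
\end{align*}
The shortfall is the surplus lost relative to unrestricted trade at price $p$. Lemmas~\ref{lem:resp} and \ref{lem:well} describe the responses and the lists. Lemma~\ref{lem:pot} charges $\gamma_i$ and $\mu_i$ to a potential, and Lemma~\ref{lem:acct} converts them into welfare and money. We drop the index $i$ when only one member is involved.

\begin{lemma}[Member response]\label{lem:resp}
Under the tariff \eqref{eq:m}, the response $x$ and the price $q=m(x-g)$ satisfy:
\begin{enumerate}
\item[(a)] $x=D(q)$;
\item[(b)] $q>p$ implies $x\ge\max\{g,y\}$, and $q<p$ implies $x\le\min\{g,y\}$;
\item[(c)] $0\le P(z)-pz\le\gamma\le(q-p)(D(p)-y)$.
\end{enumerate}
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:resp}}
The tariff is differentiable with $P'(z)=q$. By optimality, the one-sided derivative of $u$ at $x$ in any feasible direction $x'-x$ is at most $q(x'-x)$. Concavity gives $u(x')-u(x)\le q(x'-x)$, which is (a).

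The function $m$ is nondecreasing and equals $p$ between $0$ and $y-g$. This gives (b) and $P(z)\ge pz$. Since $V(p)\ge u(x)-px$, we also have $\gamma\ge P(z)-pz$.

For the last inequality, write $P(z)-pz=\int_0^z(m(v)-p)\,dv$. The integral is at most $(q-p)(x-\max\{g,y\})$ if $q>p$, at most $(p-q)(\min\{g,y\}-x)$ if $q<p$, and zero if $q=p$. In all cases it is at most $(q-p)(x-y)$. By (a), $u(x)=V(q)+qx$, so
\[
S\ge V(q)+pg+(q-p)y.
\]
Finally, $V(q)\ge u(D(p))-qD(p)=V(p)-(q-p)D(p)$. Combining the two inequalities proves (c). \done

\begin{lemma}[Well-posedness]\label{lem:well}
In every period, each breakpoint $q\in(\pl,\ph)$ has label $D(q)$, the label of $\pl$ is at least $D(\pl)$, and the label of $\ph$ is at most $D(\ph)$. Steps 1 and 2 can be carried out, and
\begin{equation}\label{eq:bal}
N(\zeta_\cH)=p\,\zeta_\cH .
\end{equation}
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:well}}
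The claim on labels holds initially, and Step~4 preserves it by Lemma~\ref{lem:resp}(a). Hence labels are nonincreasing in price, and $D(q)\in[a,b]$ for $q\in[\alpha,\beta]$ in every cell.

Since $\kappa w=\lambda h\sqrt{w/\Delta}\le h$, the interval in \eqref{eq:Y} is nonempty and lies in $[a,b]$. So \eqref{eq:Y} is continuous and nonincreasing on each cell, and where two cells meet, the lower-priced cell gives the larger value. Thus each $Y_i$, and therefore $Y_\cH$, is a nonincreasing curve whose finitely many jumps are filled in. Its values on $[\pi^-,\pi^+]$ cover $[y^+,y^-]$, so \eqref{eq:clear} has a solution. In the three cases of \eqref{eq:clear}, $\zeta_\cH$ is positive, zero and negative, respectively, which gives \eqref{eq:bal}. \done

Define a member's {\em potential} as
\[
\Phi:=\sum_{\text{cells}}h\sqrt{w\Delta}\ \ge0,
\]
and let $\varphi$ be its decrease in Step~4. The initial potentials of all members sum to $A$.

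\begin{lemma}[Potential decrease]\label{lem:pot}
For every member and period, $\varphi\ge0$, $\gamma\le2\varphi/\lambda$, and $\Delta\mu\le2\lambda\varphi$.
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:pot}}
Take any cell with $q\in[\alpha,\beta]$, so that $x=D(q)\in[a,b]$. If $\alpha<q<\beta$, Step~4 splits it into $[\alpha,q]\times[x,b]$ and $[q,\beta]\times[a,x]$. Hence
\begin{align*}
\varphi/\sqrt\Delta={}&(b-x)\big(\sqrt w-\sqrt{q-\alpha}\big)\\
&+(x-a)\big(\sqrt w-\sqrt{\beta-q}\big).
\end{align*}
This identity also holds for $q\in\{\alpha,\beta\}$. At a breakpoint in $(\pl,\ph)$ both sides vanish, and at $\pl$ or $\ph$ the right side is the effect of replacing the label. Using $\sqrt w-\sqrt v\ge(w-v)/(2\sqrt w)$, we obtain
\begin{equation}\label{eq:drop}
\varphi\ge\tfrac12\sqrt{\Delta/w}\,\big[(b-x)(\beta-q)+(x-a)(q-\alpha)\big],
\end{equation}
where both products are nonnegative.

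Negating all prices and quantities preserves the monotonicity of $D$, the rule \eqref{eq:Y}, the bound \eqref{eq:drop}, and the conclusions of Lemmas~\ref{lem:resp} and \ref{lem:well} used below. It is therefore enough to treat one direction in each part.

{\em Shortfall.} Suppose $\gamma>0$. By Lemma~\ref{lem:resp}(c), $q\ne p$, and we may assume $q>p$. Take the cell with $\alpha\le p<\beta$. The target $y$ is at least this cell's value of \eqref{eq:Y}, so Lemma~\ref{lem:resp}(b) gives
\[
x\ge y\ge a+\kappa(\beta-p).
\]
Since $D(p)\le b$ and $y\ge a$, Lemma~\ref{lem:resp}(c) gives $\gamma\le(q-p)h$. In particular $h>0$, so $\kappa>0$ and $x>a$. If $q>\beta$, then $\beta\in(\pl,\ph)$ and $x=D(q)\le D(\beta)=a$, a contradiction. So $q$ lies in this cell and \eqref{eq:drop} applies. Because
\[
(\beta-p)(q-\alpha)-w(q-p)=(\beta-q)(p-\alpha)\ge0,
\]
we have $(x-a)(q-\alpha)\ge\kappa w(q-p)$. Therefore
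\[
\varphi\ge\tfrac12\sqrt{\Delta/w}\,\kappa w(q-p)=\tfrac12\lambda h(q-p)\ge\tfrac12\lambda\gamma .
\]

{\em Unused quota.} Suppose $\mu>0$. Then $y\ne g$, and we may assume $y>g$. It follows that $0<\mu\le y-x$, and $q\le p$ by Lemma~\ref{lem:resp}(b). Take the cell with $\alpha<p\le\beta$, or the lowest-priced cell if $p=\pl$. This cell's value of \eqref{eq:Y} is at least $y$. That value therefore exceeds $g$ and equals the lower clipping limit, so
\[
x<y\le a+\kappa(\beta-p)\le b.
\]
If $q<\alpha$, then $\alpha\in(\pl,\ph)$ and $x=D(q)\ge D(\alpha)=b$, a contradiction. So $q\in[\alpha,p]$, $a\le x<b$, and \eqref{eq:drop} applies. Put $\theta:=\kappa(\beta-p)/h\in[0,1]$. Then
\[
\mu\le\theta h-(x-a)\le\theta(b-x)\le\frac{\lambda(\beta-q)(b-x)}{\sqrt{w\Delta}}.
\]
Multiplying by $\Delta$ and using \eqref{eq:drop} gives $\Delta\mu\le2\lambda\varphi$. \done

\begin{lemma}[Welfare and budget accounting]\label{lem:acct}
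In every period $t$ and for every $\cC\subseteq\cH$,
\begin{align}
W^*(\cC)-\sum_{i\in\cC}S_i&\le\gamma_\cH,\label{eq:dual}\\
-\Psi&\le\eta_t:=\Delta\mu_\cH+2H\Delta s_t.\label{eq:def}
\end{align}
\end{lemma}

\subsubsection*{Proof of Lemma \ref{lem:acct}}
Since $p\in[\pi^-,\pi^+]$,
\begin{equation}\label{eq:N}
pv\le N(v)\le pv+\Delta|v|\quad\text{for all }v.
\end{equation}
The left inequality gives $W^*(\cC)\le\sum_{i\in\cC}(V_i(p)+pg_i)$. As every $\gamma_i\ge0$, this proves \eqref{eq:dual}.

Let $\hat z_i:=\Pi_iz_i$. The band extends the segment between $0$ and $\zeta_i$ by $\sigma$ on each side, so $|\hat z_i-\zeta_i|\le\mu_i+\sigma$. On either side of the band, $m_i$ differs from the utility's rate for that side by at most $\Delta$, and only over a length of at most $\varepsilon$. Hence
\[
P_i(z_i)\ge p\hat z_i+N(z_i-\hat z_i)-\Delta\varepsilon .
\]
By subadditivity of $N$, \eqref{eq:bal} and \eqref{eq:N},
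\begin{align*}
N(z_\cH)&\le N(\zeta_\cH)+\sum_i\big[N(\hat z_i-\zeta_i)+N(z_i-\hat z_i)\big]\\
&\le\sum_i\big[p\hat z_i+\Delta(\mu_i+\sigma)+N(z_i-\hat z_i)\big]\\
&\le\sum_iP_i(z_i)+\Delta\mu_\cH+H\Delta(\sigma+\varepsilon).
\end{align*}
Since $\sigma,\varepsilon\le s_t$, this proves \eqref{eq:def}. \done

We now sum over periods. The decreases $\varphi$ of all members in all periods add up to at most $A$. By Lemma~\ref{lem:pot}, \eqref{eq:param} and $\sum_t1/(t(t+1))=1$,
\begin{equation}\label{eq:tot}
\sum_t\gamma_{\cH t}\le\frac{2A}{\lambda}=\frac{6A^2}{B},\quad
\sum_t\eta_t\le2\lambda A+\frac B3=B.
\end{equation}
The deficit bound follows from \eqref{eq:def} and $\eta_t\ge0$. Since $W_t=\sum_iS_{it}+\Psi_t$, Lemma~\ref{lem:acct} also gives $W_t^*-W_t\le\gamma_{\cH t}+\eta_t$, and the welfare bound follows. \done

\subsection{Proof of Theorem \ref{thm:IR}}
Because $m_i$ takes values in $[\pi^-,\pi^+]$, we have $P_i(z)\le N(z)$ for all $z$. The member can repeat its standalone consumption at no higher cost, so $S_i\ge W^*(\{i\})$.

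Each of the other three quantities is at most $\gamma_{\cH t}$ in period $t$. For coalitions, this is \eqref{eq:dual}. For profit, $\Psi_t=W_t-\sum_iS_{it}\le W_t^*-\sum_iS_{it}\le\gamma_{\cH t}$. For bills, it is Lemma~\ref{lem:resp}(c). Now apply \eqref{eq:tot}. \done

\subsection{Proof of Theorem \ref{thm:CC}}
Axiom 1 is in Theorem~\ref{thm:IR}. Axioms 5 and 6 hold because $P_i(0)=0$ and $m_i\ge\pl>0$.

All labels of member $i$ lie in $[a_i,b_i]$, and so does $y_i$. If $z_i\ge\max J_i+\varepsilon$, then $q_i=\ph$. Calibration then gives $x_i=a_i\le y_i$, so $z_i\le\zeta_i\le\max J_i$, a contradiction. The lower side is symmetric. Hence $z_i$ is at distance less than $\varepsilon$ from $J_i$, and
\begin{equation}\label{eq:sur}
0\le P_i(z_i)-pz_i\le\Delta\varepsilon .
\end{equation}

{\em Profit-neutrality.} By \eqref{eq:N} and \eqref{eq:sur}, $\Psi_t\le H\Delta\varepsilon\le\eta_t$. With \eqref{eq:def} and \eqref{eq:tot}, this gives $\sum_t|\Psi_t|\le B$.

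{\em Equity and monotonicity.} Bills have the sign of net consumption, so Axiom 4 implies Axiom 3. Suppose two members violate Axiom 4 in period $t$. Their readings lie on the same side of zero, and we call a band's endpoint on that side its edge.

The two edges differ, since otherwise both members face the same increasing tariff on that side. By \eqref{eq:eps}, they differ by at least $2\rho$. At least one of the two members, say $i$, is outside its band, since otherwise both pay the linear price $p$. Let $j$ be the other member.

The violation and \eqref{eq:sur} imply $p|z_i-z_j|\le\Delta\varepsilon$. So the distance from $z_j$ to the edge of $i$ is less than $\varepsilon+\Delta\varepsilon/\pl=\rho$. Its distance from the edge of $j$ then exceeds $\rho\ge\varepsilon$. As $z_j$ is within $\varepsilon$ of $J_j$, it must lie in $J_j$, and Lemma~\ref{lem:resp}(a) gives $z_j=D_j(p)-g_j$.

Thus, for some pair $(i,j)$, the number $D_j(p)-g_j$ is within $\rho$ of $\max\{0,\zeta_i\}+\sigma$ or of $\min\{0,\zeta_i\}-\sigma$. Everything here except $\sigma$ is fixed before $\sigma$ is drawn. So $\sigma$ must fall in one of at most $2H^2$ predetermined intervals of length $2\rho$. The conditional probability of this event is at most $4H^2\rho/s_t\le\delta/(t(t+1))$. A union bound over $t$ completes the proof. \done

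\subsection{Proof of Corollary \ref{cor:storage}}
Keep a list for each member--slot pair. Extend the aggregate plan $Y_{\cH\tau}$ of slot $\tau$ by its end values outside $[\pl,\ph]$. In place of Step~2, let $\bm p$ minimize the finite convex function
\[
\sum_\tau\Big(p_\tau g_{\cH\tau}-\int_{\pl}^{p_\tau}Y_{\cH\tau}(v)\,dv\Big)+\max_{\bm e\in\mathcal E}\,(-\bm p^\top\bm e)
\]
over $\prod_\tau[\pi_\tau^-,\pi_\tau^+]$. The subgradient optimality condition yields targets $y_{i\tau}\in Y_{i\tau}(p_\tau)$ and a maximizer $\bm e$ such that $\zeta_{\cH\tau}+e_\tau$ is positive only if $p_\tau=\pi_\tau^+$, and negative only if $p_\tau=\pi_\tau^-$. Dispatch this $\bm e$, and run Steps 3 and 4 in each slot.

Lemmas~\ref{lem:resp} and \ref{lem:pot}, and hence \eqref{eq:tot}, are unchanged. Equation \eqref{eq:bal} now holds with $\zeta_{\cH\tau}+e_\tau$ in place of $\zeta_\cH$. Let $r:=-\bm p^\top\bm e$, which is nonnegative because $\bm0\in\mathcal E$. Repeating the proof of Lemma~\ref{lem:acct} and summing over slots gives
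\[
W_t^*\le\sum_{i,\tau}(S_{i\tau}+\gamma_{i\tau})+r,\qquad \Psi_t\ge r-\eta_t .
\]
So $-\Psi_t\le\eta_t$ and $W_t^*-W_t\le\sum_{i,\tau}\gamma_{i\tau}+\eta_t$, and \eqref{eq:tot} gives both bounds. Individual rationality again follows from $P_{i\tau}\le N_\tau$. \done

\subsection{Proof of Theorem \ref{thm:LB}}
Subtract $\pl x$ from utilities, and $\pl z$ from all tariffs and from $N$. This changes no decision, profit, welfare loss or rationality constraint. After rescaling, prices and consumption range over $[0,1]$, $N(z)=[z]^+$, and $A=2$. Write $L_i:=u_i'$. We will use $N(z)\ge rz$ for $r\in[0,1]$.

{\em Step 1: the instance.} Fix a community in $\mathcal F$ in which $L_1$ takes values in $[2/3,3/4]$ and $L_2$ in $[1/4,1/3]$. Let
\[
g_{1t}:=\min\{1,4B(t-1)\},\qquad g_{2t}:=1-g_{1t}.
\]
Fix an outcome of the policy's lottery. We claim that, whenever $g_{1t}<1$,
\begin{equation}\label{eq:slow}
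x_{1t}\le g_{1t}+4B,\qquad x_{2t}\ge g_{2t}-4B.
\end{equation}

{\em Step 2: proof of the claim.} Assume \eqref{eq:slow} for all periods before $t$, and write $g_i=g_{it}$. All earlier consumptions of member 1 are then at most $g_1$, and those of member 2 are at least $g_2$.

For $r\in(3/4,1)$ and $\nu>0$, put $\omega(x):=r\,\clip((g_2-x)/\nu;0,1)$. Define another utility $\tilde u_2$ by
\[
\tilde u_2':=1-(1-\omega)(1-L_2),\qquad \tilde u_2(g_2):=u_2(g_2).
\]
This marginal utility is continuous and strictly decreasing with values in $(0,1)$, so the modified community is in $\mathcal F$. It equals $L_2$ on $[g_2,1]$, is at least $L_2$ everywhere, and is at least $r$ for $x\le g_2-\nu$. Consequently $\tilde u_2\le u_2$, with equality on $[g_2,1]$, and
\begin{equation}\label{eq:alt}
\tilde u_2(x)-u_2(g_2)-r(x-g_2)\le\nu\quad\text{for all }x\in[0,1].
\end{equation}

Under each earlier tariff, the choice of member 2 keeps its value and no other choice gains value. That choice is therefore still the smallest maximizer. By induction over the earlier periods, the policy sees the same history in both communities and posts the same tariffs in period $t$. In particular, member 1 chooses the same $x_{1t}$.

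Let $\widetilde W$ be the welfare of the modified community in period $t$. A standalone member can consume its own generation, so individual rationality and $\Psi_t\ge-B$ give
\[
\widetilde W\ge u_1(g_1)+u_2(g_2)-B.
\]
If $x_{1t}>g_1$, then $N(z)\ge rz$, $L_1\le3/4$ and \eqref{eq:alt} give
\[
\widetilde W\le u_1(g_1)+u_2(g_2)-(r-\tfrac34)(x_{1t}-g_1)+\nu .
\]
Letting $r\to1$ and $\nu\to0$ yields $x_{1t}-g_1\le4B$.

For the second inequality, keep $u_2$ and $u_1(g_1)$, and replace $L_1(x)$ by $\big(1-r\,\clip((x-g_1)/\nu;0,1)\big)L_1(x)$. The same argument, now with $N(z)\ge(1-r)z$ and $L_2\ge1/4$, gives $(r-\frac34)(g_2-x_{2t})\le B+\nu$ whenever $x_{2t}<g_2$. This proves \eqref{eq:slow}.

{\em Step 3: the loss.} In the original community, $W_t^*\ge u_1(1)+u_2(0)$. Using $N(z)\ge z/2$, $L_1\ge2/3$, $L_2\le1/3$ and \eqref{eq:slow},
\[
W_t^*-W_t\ge\frac{1-x_{1t}}6+\frac{x_{2t}}6\ge\frac{[1-4Bt]^+}{3}.
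\]
For $B=0$, the right side is $1/3=A/6$ in every period. For $B>0$, the function $f(v):=[1-4Bv]^+$ is convex, so the trapezoid rule gives $\frac12+\sum_{t\ge1}f(t)\ge\int_0^\infty f=1/(8B)$. For every outcome of the lottery, the lifetime loss is thus at least
\begin{equation}\label{eq:lb1}
\frac1{24B}-\frac16=\frac{A^2}{96B}-\frac A{12}.
\end{equation}

{\em Step 4: large budgets.} Let $g_1=g_2=1/2$, and let $L_2$ take values in $[2/5,3/5]$. Consider two communities that share $u_2$, one with $L_1\ge9/10$ and one with $L_1\le1/10$. The first-period consumption $x_2$ has the same distribution in both.

In the first community, comparing with the allocation $(1,0)$ and using $N(z)\ge9z/10$ gives a loss of at least $3x_2/10$. In the second, comparing with $(0,1)$ and using $N(z)\ge z/10$ gives at least $3(1-x_2)/10$. So one of them has expected loss at least $3/20=3A/40$.

The larger of \eqref{eq:lb1} and $3A/40$ is at least their average with weights $4/9$ and $5/9$, which equals $(A+A^2/B)/216$. \done

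\end{document}
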